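# THE COMPLEXITY OF THE FIRST AND SECOND ORDER CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuhn–Tucker conditions and McCormick's second order conditions are necessary for a constrained minimum under two constraint qualifications stated in terms of arcs. This paper studies the cost of checking these hypotheses for polynomial constraints with rational data. The first order qualification is complete for the class ∀ℝ when the active gradients satisfy one linear relation, and for ∀∃ℝ when they satisfy two, even if the constraints are quadratic. Unless ∀∃ℝ = ∃∀ℝ, it therefore cannot be checked in polynomial time even with an oracle for global polynomial optimization. In contrast, the second order qualification is decided by polynomially many exact arithmetic operations and one sign test. The weakest possible qualifications of first and second order are also classified. The second of these is ∀∃ℝ-complete, and it remains coNP-hard under the Mangasarian–Fromovitz condition.

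## 1. Introduction

A multiplier rule can reject a candidate for a minimum only if the rule is known to be necessary at that point. This paper asks what it costs to know this for the following problem.

**PROBLEM M.** Minimize $f(x)$, $x\in\mathbb R^n$, subject to
$$g_i(x)\ge 0,\quad i=1,\dots,m,\qquad h_j(x)=0,\quad j=1,\dots,p.$$

The point under test is the origin. Inactive constraints are discarded, so every constraint vanishes there. Derivatives are taken at the origin unless an argument is shown.

Let $S$ be the feasible set. Its tangent cone $T$ consists of the limits of sequences $x^k/\theta_k$ with $x^k\in S$ and $\theta_k\downarrow0$. Put
$$L=\{y: y^T\nabla g_i\ge0,\ y^T\nabla h_j=0\ \text{ for all } i,j\},\qquad N=L\cap(-L).$$
The cone $T$ is closed and lies in $L$. The *deficiency* $\delta$ is $m+p$ minus the rank of the constraint gradients.

With $\mathcal L=f-\sum u_ig_i+\sum w_jh_j$, the classical conditions are
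$$u\ge0,\qquad \nabla\mathcal L=0,\tag{1}$$
$$y^T(\nabla^2\mathcal L)\,y\ge0\quad\text{for all } y\in N.\tag{2}$$

Four properties of the constraints will be considered.

- **Q1** (*first order qualification*). Every nonzero $y\in L$ is the initial velocity of a $C^1$ arc in $S$ starting at $0$.
- **Q2** (*second order qualification*). Every nonzero $y\in N$ is the initial velocity of a $C^2$ arc starting at $0$ on which all constraints vanish.
- **V1** (*first order validity*). For every $C^1$ objective with a local minimum on $S$ at $0$, some $(u,w)$ satisfies (1).
- **V2** (*second order validity*). For every $C^2$ objective with a local minimum on $S$ at $0$, some $(u,w)$ satisfies (1) and (2).

Thus V1 and V2 are the weakest qualifications that can serve their purposes.

**THEOREM 1** (Kuhn–Tucker [1], McCormick [2]). *For $C^2$ constraints, Q1 implies V1, and Q1 and Q2 together imply V2. If $\delta=0$, then Q1 and Q2 hold.*

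McCormick points out that the qualifications must be verified before the conditions can be applied. His test is $\delta=0$. Two examples show what can happen beyond it.

*Example 1.* Consider the two systems
$$x_2-x_1^2=0,\qquad x_3-x_1x_2=0,\qquad x_1x_3-x_2^2=0;$$
$$x_{i+1}-x_i^2=0\quad(i=1,\dots,n-1),\qquad x_n=0.$$
Both have $\delta=1$. The first satisfies Q1 and Q2, although its Jacobian does not have locally constant rank. The second satisfies neither, although an arc with nonzero initial velocity meets its equations up to an error $\theta^{2^{n-1}}$.

*Example 2.* For which $k>0$ does Q1 hold for
$$0\le x_2\le x_1,\qquad 0\le x_3\le x_1^2,\qquad x_3^2=kx_1^3x_2\,?$$
The answer depends on $k$, but no derivative of order at most three at the origin does.

From now on the constraints are polynomials, written as formulas in $+,-,\times$ with rational constants. The results are as follows. The complexity classes and the term "sign test" are defined in §2.

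| | $\delta=1$ | fixed $\delta\ge2$ | $\delta$ unrestricted |
|---|---|---|---|
| Q1 | ∀ℝ-complete | ∀∃ℝ-complete | ∀∃ℝ-complete |
| Q2 | one sign test | one sign test | one sign test |
| V1 | ∃ℝ-complete | ∃ℝ-complete | $\forall_B\exists\mathbb R$-complete |
| V2 | ∀ℝ-hard | ∀∃ℝ-complete | ∀∃ℝ-complete |

All lower bounds hold for constraints of degree at most two. Repeating a constraint raises $\delta$ without changing any of the four properties, so each lower bound needs proof only for the least $\delta$ shown.

Deciding whether a given point is a global minimum of a polynomial program lies in ∀ℝ. The hypothesis of the Kuhn–Tucker theorem is thus complete for a class one level above the question it was meant to help answer. The second order hypothesis, which looks more demanding, needs only polynomially many arithmetic operations. The exact complexity of Q2 in bit operations, and that of V2 when $\delta=1$, are not determined here.

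Earlier complexity results concern optimality itself; see Murty and Kabadi [3] and Ahmadi and Zhang [4]. Work on qualifications has produced sufficient conditions of constant rank type [5], [6], and results for perturbed or generic constraints [7], [8]. I know of no earlier complexity classification of the four properties. The closest results are those of Bürgisser and Cucker [9] and Schaefer and Štefankovič [10] on topological properties of semialgebraic sets and maps. I use a completeness theorem from [10], and the device, found in both papers, of replacing infinitesimals by repeated squaring.

In §2 the tools are collected. Properties Q2, Q1, V1 and V2 are treated in §§3, 4, 5 and 6, respectively. In §7 the two examples are resolved.

## 2. Sentences about real numbers

The class ∃ℝ consists of the problems reducible in polynomial time to the truth of an existential sentence about the ordered field of real numbers. The classes ∀ℝ, ∀∃ℝ and ∃∀ℝ are defined in the same way by the indicated blocks of quantifiers.

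A language is in $\forall_B\exists\mathbb R$ if it has the form
$$\{\omega:(\omega,\beta)\in A\ \text{ for all }\beta\in\{0,1\}^{\nu}\},$$
where $A\in\exists\mathbb R$ and $\nu$ is polynomial in the length of $\omega$. This class contains ∃ℝ and $\Pi_2^p$, and is contained in ∀∃ℝ.

A problem is *decided by one sign test* if one can construct in polynomial time a straight-line program, using $+,-,\times$ and rational constants, whose output has a sign that gives the answer. Such a problem reduces to PosSLP [11] and lies in ∃ℝ ∩ ∀ℝ. The numbers computed may have exponentially many digits, so this is not a polynomial bound on bit operations.

Three known results will be used.

**(A)** It is ∃ℝ-complete to decide whether rational quadratic equations have a common solution in a cube $[-1,1]^l$ (see [12]).

Add the equations $\eta_j^2+s_j^2=1$ for the unknowns $\eta_j$, and homogenize with a variable $x_0$. It follows that it is ∃ℝ-hard to decide whether quadratic forms $Q_1,\dots,Q_s$ have a common nonzero root, even when every such root has $x_0\ne0$.

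**(B)** It is ∀∃ℝ-complete to decide sentences
$$\forall\xi\in[0,1]^\nu\ \ \exists\eta\in[0,1]^l:\ \Psi(\xi,\eta),\tag{3}$$
where $\Psi$ is a system of polynomial equations and weak inequalities whose degrees are bounded by a suitable absolute constant [10].

**(C)** There is a polynomial $\pi$ with the following property [13, Chapter 14]. An existential formula of length $\ell$ with at most three free variables is equivalent to a quantifier-free formula in polynomials of degree at most $2^{\pi(\ell)}$. Arbitrary real constants are allowed, each counting as one symbol. If the constants are rational and their digits are counted in $\ell$, the new polynomials have integer coefficients of at most $2^{\pi(\ell)}$ bits.

**LEMMA 1.** *Let $\Phi(\varepsilon_1,\dots,\varepsilon_s)$, $s\le3$, be an existential formula of length $\ell$. There are an integer $k$, given by a fixed polynomial in $\ell$, and a number $\varepsilon_0>0$ such that $\Phi$ has constant truth value on the region*
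$$0<\varepsilon_1\le\varepsilon_0,\qquad 0<\varepsilon_{i+1}\le\varepsilon_i^{2^k}.$$
*For rational constants one may take $\varepsilon_0=2^{-2^k}$.*

*Proof.* Put $D=2^{\pi(\ell)}$ and $k=\pi(\ell)+3$, and take $\varepsilon_0<1$. In each nonzero polynomial supplied by (C), choose the monomial with least exponent of $\varepsilon_s$, breaking ties by $\varepsilon_{s-1}$, and so on. Since $2^k\ge D+1$, every other monomial is at most $\varepsilon_1$ times the chosen one throughout the region. The chosen term therefore fixes the sign when $\varepsilon_0$ is small.

In the rational case the chosen coefficient has absolute value at least $1$. The absolute values of all coefficients sum to at most $(D+1)^32^D<2^{2^k}$, which gives the last assertion. ∎

Call this truth value the *eventual value* of $\Phi$. It can be found by taking $\varepsilon_1$ small, then $\varepsilon_2$ small in terms of $\varepsilon_1$, and so on. For rational constants, "$\Phi$ is eventually true" is a problem in ∃ℝ, because repeated squaring produces a point of the region.

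**LEMMA 2.** *Q1 holds if and only if $T=L$, which is Abadie's condition.*

*Proof.* Clearly Q1 implies $T=L$. Conversely, let $y\in T$. Apply the curve selection lemma [14, Proposition 8.1.13] to $\{(\theta,v):\theta>0,\ \theta v\in S\}$ at $(0,y)$. After reparametrization it gives an analytic curve $(\tau^e,v(\tau))$, lying in this set for small $\tau>0$, with $v(0)=y$. The feasible arc $\alpha(\theta)=\theta v(\theta^{1/e})$ has derivative $v(\tau)+\tau v'(\tau)/e$, which tends to $y$. So it is $C^1$ and $\alpha'(0)=y$. ∎

In the constructions below, $x$ denotes only the first block of variables.

**LEMMA 3.** *Let a homogeneous polynomial $F(x)$ be computed by equations $z_i=R_i(x,z_1,\dots,z_{i-1})$, $i=1,\dots,s$, where each $R_i$ is a quadratic form and $z_s=F(x)$. Adjoin the constraint $z_s\ge0$, or the constraint $z_s=0$. Then $\delta=1$, and $L=N$ is the $x$-space. Within that space, $T$ is $\{F\ge0\}$ or $\{F=0\}$, respectively.*

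*Proof.* The equations have the coordinate vectors of the $z_i$ as gradients, and the last constraint repeats one of these. The feasible set is the graph of a map $z=O(|x|^2)$ over the stated closed cone. ∎

## 3. The second order qualification

Let $c=(c_1,\dots,c_r)$ be some of the constraint functions, with independent gradients. After a rational linear change of variables, $x=(y,z)\in\mathbb R^s\times\mathbb R^r$ and $c=z+O(|x|^2)$. Near $0$ the set $c=0$ is an analytic graph $z=\zeta(y)$ with $\zeta(y)=O(|y|^2)$.

For a polynomial $P$ vanishing at $0$, put $\tilde P(y)=P(y,\zeta(y))$. Let $P^\circ$ be the nonzero homogeneous part of $\tilde P$ of least degree, with $P^\circ=0$ if $\tilde P\equiv0$.

**LEMMA 4.** *Suppose $P^\circ\neq0$. Let $D$ be an integer at least $\deg P\prod_i\deg c_i$, and put*
$$\kappa(t)=\big(t,\ t^{D+1},\ \dots,\ t^{(D+1)^{s-1}}\big).$$
*Then $\deg P^\circ\le D$, and $P^\circ(\kappa(t))$ is a nonzero polynomial of degree less than $B=(D+1)^s$.*

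*Proof.* Choose $y$ with $P^\circ(y)\ne0$. The $r+1$ equations $c(ty,z)=0$, $P(ty,z)=0$ in $(t,z)$ have the origin as an isolated complex solution. Its multiplicity is the order of $\tilde P(ty)$, which is $\deg P^\circ$. Bézout's inequality bounds this by $D$. The rest follows from the uniqueness of expansions in base $D+1$. ∎

The next theorem is a converse to McCormick's independence test, up to redundant equations. Its argument is familiar from the study of integrable Jacobi fields; compare [15].

**THEOREM 2** (Structure of Q2). *Let $c$ be a maximal family of constraint functions with independent gradients. Let $Z$ be the common zero set of all the constraint functions, and put $P=\sum g_i^2+\sum h_j^2$. The following are equivalent:*

(a) *Q2 holds;*

(b) *the tangent cone of $Z$ has nonempty interior in $N$;*

(c) *$\tilde P\equiv0$, that is, $Z=\{c=0\}$ near $0$.*

*Proof.* Here $N$ is the $y$-space. It is clear that (a) implies (b).

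Suppose $\tilde P\not\equiv0$. If $(y^k,z^k)\in Z$ and $(y^k,z^k)/\theta_k\to(y,0)$, divide $\tilde P(y^k)=0$ by $\theta_k^{\deg P^\circ}$ to obtain $P^\circ(y)=0$. A nonzero polynomial cannot vanish on an open set, so (b) implies (c).

Under (c), the arcs $(\theta y,\zeta(\theta y))$ establish (a). ∎

Testing (c) term by term would take exponentially many terms. This is avoided by Newton's iteration for power series [16], followed by evaluation at a very small number, in the manner of [11].

**THEOREM 3** (Test for Q2). *Q2 is decided by one sign test. Even for quadratic equations with $\delta=1$, it is at least as hard as deciding whether an arithmetic circuit computes the zero polynomial.*

*Proof.* (i) If $s=0$, Q2 holds vacuously. Otherwise use the notation of Theorem 2 and Lemma 4. Degrees are bounded by the input length, so $D$ can be chosen with polynomially many digits. Put
$$y(t)=t^B\kappa(t),\qquad K=(D+1)B.$$
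Then $y(t)$ and $t^K$ have short programs. If $P^\circ\ne0$ has degree $\mu$, then
$$\tilde P(y(t))=t^{\mu B}P^\circ(\kappa(t))+O(t^{(\mu+1)B}).$$
Hence $\tilde P(y(t))$ is zero if Q2 holds, and has order less than $K$ if Q2 fails.

Put $G(z)=c(y(t),z)$, $J(z)=\partial G/\partial z$, $z^*=\zeta(y(t))$ and $J^*=J(z^*)$. Starting from $z^0=0$ and $W_0=I$, define
$$z^{i+1}=z^i-W_iG(z^i),\qquad W_{i+1}=2W_i-W_iJ(z^{i+1})W_i.$$
We claim that $z^i\equiv z^*$ and $W_iJ^*\equiv I$ modulo $t^{2^i}$. This holds for $i=0$. If it holds for $i$, then modulo $t^{2^{i+1}}$,
$$z^{i+1}-z^*\equiv(I-W_iJ^*)(z^i-z^*)\equiv0,\qquad I-W_{i+1}J^*\equiv(I-W_iJ^*)^2\equiv0.$$

Take the least $i$ with $2^i>K$. The polynomial
$$R(t)=P(y(t),z^i(t))-t^K$$
has a program of polynomial length. If Q2 holds, its lowest term is $-t^K$. If Q2 fails, its lowest term comes from the sum of squares $P$, and so has positive coefficient.

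The statement $R(t)>0$ is an existential formula with one variable for each instruction. By Lemma 1, Q2 fails exactly when $R(2^{-2^k})>0$.

(ii) Given a circuit with inputs $1,\xi_1,\dots,\xi_\nu$, write these as $x_0/x_0,\dots,x_\nu/x_0$. Carry a numerator and a denominator through each gate by the rules
$$\frac ab\pm\frac{a'}{b'}=\frac{ab'\pm a'b}{bb'},\qquad \frac ab\cdot\frac{a'}{b'}=\frac{aa'}{bb'}.$$
The final numerator $F$ is homogeneous and is computed as in Lemma 3. It is zero exactly when the circuit computes zero. Adjoin $z_s=0$. By Theorem 2, Q2 holds if and only if $F\equiv0$. ∎

By (ii) and [17], a deterministic test for Q2 using polynomially many *bit* operations would imply that NEXP $\not\subseteq$ P/poly or that the permanent has no arithmetic circuits of polynomial size.

The same test often certifies Q1. Let $I_0$ be the set of $i$ such that $y^T\nabla g_i=0$ for all $y\in L$. It is found by linear programming. The *reduced system* consists of the $h_j$ and the $g_i$ with $i\in I_0$.

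**COROLLARY.** *If the reduced system satisfies Q2, the full system satisfies Q1. If $I_0$ is empty, the converse also holds, and Q1 is decided by one sign test.*

*Proof.* Let $N'$ be the null space of the reduced gradients. The vectors $y\in N'$ with $y^T\nabla g_i>0$ for all $i\notin I_0$ form a nonempty open subset of $N'$ which is dense in $L$. The arcs that Q2 supplies for these vectors are initially feasible. Hence $T=L$, and Lemma 2 applies.

If $I_0$ is empty and Q1 holds, the tangent cone of $\{h=0\}$ contains $L$, which has interior in $N'$. Apply Theorem 2. ∎

Thus two sign tests, when passed, certify both Q1 and Q2. By the constant rank theorem, both are passed whenever the reduced and full families of gradients each have locally constant rank. These are the rank conditions of [5] and [6].

## 4. The first order qualification

**THEOREM 4** (One relation among the gradients). *For $\delta=1$, Q1 is ∀ℝ-complete. It is hard already for quadratic constraints of which only one is an inequality.*

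*Proof.* (i) *Hardness.* Take forms $Q_j$ as in (A). Apply Lemma 1 to the formula "$\sum Q_j(x)^2\le\varepsilon_1$ for some unit vector $x$." If the forms have no common nonzero root, then $\sum Q_j^2>2^{-2^k}$ on the unit sphere. Consequently
$$F(x)=\big(|x|^2\big)^{2^k}\sum_j Q_j(x)^2-\big(|x|^2/2\big)^{2^k}|x|^4\tag{4}$$
is nonnegative everywhere if and only if there is no such root. Repeated squaring computes $F$ as in Lemma 3. With the constraint $z_s\ge0$, Lemmas 2 and 3 show that Q1 holds exactly when $F\ge0$ everywhere.

(ii) *A criterion.* If $I_0$ is empty, the Corollary gives membership in ∀ℝ. Otherwise Farkas' lemma gives a relation
$$\sum_{i\in I_0}a_i\nabla g_i+\sum_j b_j\nabla h_j=0,\qquad a_i>0.$$
Since $\delta=1$, this is the only relation up to scale. Suppose $1\in I_0$. Let $c$ be the reduced system with $g_1$ removed, and put $P=g_1$. The gradients of $c$ are independent, and $L$ is a cone with nonempty interior in the $y$-space of §3. We claim that
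$$\text{Q1 holds}\iff P^\circ\ge0\ \text{ on } L.\tag{5}$$

Use $(y,c)$ as local coordinates. For $i\in I_0\setminus\{1\}$, the derivative of $g_1$ with respect to the coordinate $g_i$ is $-a_i/a_1$ at the origin, and so is negative nearby. At a feasible point near $0$, lowering these coordinates to zero cannot decrease $g_1$. Hence $\tilde P(y)\ge g_1\ge0$ at such a point. It follows that $P^\circ\ge0$ on $T$, which proves one implication.

Conversely, suppose $P^\circ\ge0$ on $L$. The arc $(\theta y,\zeta(\theta y))$ is initially feasible if $y$ is interior to $L$ and either $P^\circ(y)>0$ or $\tilde P\equiv0$. Such $y$ are dense in $L$, so $T=L$. This proves (5).

(iii) *Membership.* Let $\Phi(\varepsilon_1,\varepsilon_2)$ assert that some $y\in L$ with $|y|\le1$ satisfies
$$\tilde P(\varepsilon_2y)+\big|\tilde P(\varepsilon_2\kappa(\varepsilon_1))\big|<0.$$
To write this as a short existential formula, replace each of the two values of $\zeta$ by an unknown $z$ with $|z|\le\varepsilon_2$ that solves $c=0$. For small $\varepsilon_2$, these unknowns are forced to equal the values of $\zeta$.

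If $\tilde P\equiv0$, then $\Phi$ is eventually false. Suppose $\tilde P\not\equiv0$. If $P^\circ$ is negative somewhere on $L$, then $\Phi$ is eventually true, since $\kappa(\varepsilon_1)\to0$.

Conversely, let $\Phi$ be eventually true. By Lemma 4, fix a small $\varepsilon_1$ with $P^\circ(\kappa(\varepsilon_1))\ne0$. Divide by $\varepsilon_2^{\deg P^\circ}$ and let $\varepsilon_2\to0$. Compactness gives $y\in L$ with
$$P^\circ(y)\le-|P^\circ(\kappa(\varepsilon_1))|<0.$$
By (5) and Lemma 1, failure of Q1 is in ∃ℝ. ∎

A second relation among the gradients allows an entire existential problem to be hidden from the linearization. Call $E\subseteq\mathbb R^\nu$ *presented* if it is given as
$$E=\{\xi:\ q_1(\xi,\eta)=\dots=q_s(\xi,\eta)=0\ \text{ for some }\eta\in\Delta\},$$
where the $q_k$ are rational polynomials of degree at most two and $\Delta=\{\eta\ge0,\ \sum\eta_j\le1\}$. A presented set is closed.

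Equations and weak inequalities of bounded degree, in auxiliary variables confined to a box, may be used freely in a presentation. To convert them, name their monomials and slacks by new variables, which are also bounded. Enforce each bound $|\eta_j|\le R$ by an equation $\eta_j^2+s_j^2=R^2$. Then map the enclosing box affinely into $\Delta$. Below, the equations involving $\xi$ itself will be quadratic from the outset.

Let $\hat q_k(V,Y)$ be the quadratic form with $\hat q_k((1,\xi),\eta)=q_k(\xi,\eta)$. Let $\Sigma(E)$ be the following system in $x=(x_0,\dots,x_\nu)$, $U$, $V$, $Y$ and $Z$:
$$\begin{aligned}
&U_i=x_0x_i,\qquad V_i=U_0U_i\qquad(i=0,\dots,\nu),\\
&Y_j\ge0,\qquad V_0-\textstyle\sum_jY_j\ge0,\\
&Z_k=\hat q_k(V,Y),\qquad \textstyle\sum_kZ_k^2=0.
\end{aligned}\tag{6}$$
Let $\Sigma^+(E)$ consist of (6) and the constraints $0\le x_i\le x_0$, $i=1,\dots,\nu$.

**LEMMA 5.** *For $\Sigma(E)$ one has $\delta=2$, $L=N$ is the $x$-space, and $T$ is the closed symmetric cone*
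$$C=\{x:x_0=0\}\cup\{t(1,\xi):t\in\mathbb R,\ \xi\in E\}.$$
*For $\Sigma^+(E)$ one has $N=\{0\}$. The cones $L$ and $T$ then consist of $0$ and the rays through $(1,\xi)$, for $\xi\in[0,1]^\nu$ and for $\xi\in E\cap[0,1]^\nu$, respectively.*

*Proof.* The gradients in (6) are the coordinate vectors of $U,V,Y,Z$, one linear combination of these, and the zero vector. So $\delta=2$. The linearized constraints force $U$, $V$ and $Z$ to vanish, and then $Y=0$.

If $x_0=0$, the only feasible extension of $x$ is by zeros. If $x=x_0(1,\xi)$ with $x_0\ne0$, then $V=x_0^4(1,\xi)$ and $Y=x_0^4\eta$ with $\eta\in\Delta$, and the last line of (6) says that every $q_k(\xi,\eta)=0$. Thus $S$ projects onto $C$.

On $S$ all the other variables are $O(|x|^2)$ near $0$. Each feasible point $(x,U,V,Y,0)$ lies on the feasible curve
$$\alpha(\theta)=(\theta x,\ \theta^2U,\ \theta^4V,\ \theta^4Y,\ 0),\qquad\theta\in\mathbb R.\tag{7}$$
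Hence $T=C$. The same argument with $\theta\ge0$ applies to $\Sigma^+(E)$. ∎

**THEOREM 5** (Two or more relations). *Q1 is ∀∃ℝ-complete. It is hard for quadratic constraints with $\delta=2$. With $\delta$ unrestricted, it is also hard for quadratic constraints that satisfy Q2.*

*Proof.* By Lemma 2, Q1 says that for all $y\in L$ and $\varepsilon>0$ there are $\theta\in(0,\varepsilon)$ and $v$ with $|v-y|<\varepsilon$ and $\theta v\in S$. This proves membership.

Given (3), let $E$ be the set of $\xi\in\mathbb R^\nu$ for which there are $a,b\in[-1,1]^\nu$ and $\eta\in[0,1]^l$ with
$$b_i=\xi_ia_i,\qquad a_i+\xi_ib_i=1,\qquad \Psi\big((b_i+\tfrac12)_i,\ \eta\big).\tag{8}$$
The equations give $a_i=1/(1+\xi_i^2)$ and $b_i=\xi_i/(1+\xi_i^2)$, and the latter ranges over exactly $[-\frac12,\frac12]$. Thus $E=\mathbb R^\nu$ if and only if (3) is true. By Lemmas 2 and 5, this is equivalent to Q1 for $\Sigma(E)$.

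For the last assertion, present $E$ by the conditions $\xi=\xi'$, $\xi'\in[0,1]^\nu$, $\eta\in[0,1]^l$, $\Psi(\xi',\eta)$. Then $\Sigma^+(E)$ satisfies Q1 exactly when (3) is true. It satisfies Q2 because $N=\{0\}$. ∎

A problem solved in polynomial time with an oracle for ∃ℝ lies in ∃∀ℝ: guess the oracle's answers, verify the affirmative ones existentially, and verify the negative ones universally. Such an oracle decides feasibility and global optimality for polynomial programs. By Theorem 5, it does not suffice to decide Q1 in polynomial time unless ∀∃ℝ = ∃∀ℝ.

## 5. Validity of the first order conditions

By the theorem of Gould and Tolle [18], V1 is equivalent to Guignard's condition
$$\overline{\operatorname{conv}}\,T=L.\tag{9}$$
For the version with $C^1$ objectives, see [19, Theorem 6.11]. Since $L$ is finitely generated, (9) needs no universal quantifier over real directions.

**THEOREM 6** (Weakest first order qualification).

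(a) *For each fixed $\delta\ge1$, V1 is ∃ℝ-complete.*

(b) *With $\delta$ unrestricted, V1 is $\forall_B\exists\mathbb R$-complete.*

(c) *Every property that is implied by Q1 and implies V1 is $\forall_B\exists\mathbb R$-hard, and in particular $\Pi_2^p$-hard.*

*The lower bounds hold for quadratic constraints.*

*Proof.* (i) We first show that, for rational $y$, the statement $y\in\overline{\operatorname{conv}}\,T$ is in ∃ℝ. Let $\Phi(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ assert that there are $v_1,\dots,v_n$ and $\theta_1,\dots,\theta_n$ with
$$\Big|y-\sum v_i\Big|\le\varepsilon_1,\qquad \varepsilon_2|v_i|\le1,\qquad 0<\theta_i\le\varepsilon_3,\qquad\theta_iv_i\in S.$$

If $y\in\overline{\operatorname{conv}}\,T$, Carathéodory's theorem gives $n$ vectors of $T$ whose sum is within $\varepsilon_1/2$ of $y$. Then $\Phi$ holds for all sufficiently small $\varepsilon_2$ and every $\varepsilon_3>0$, so it is eventually true.

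Conversely, let $\Phi$ be eventually true. Fix $\varepsilon_1,\varepsilon_2$ in the region of Lemma 1 and let $\varepsilon_3\to0$. The $v_i$ stay bounded, and their limit points lie in $T$. So $y$ is within $\varepsilon_1$ of $\operatorname{conv}T$, and $\varepsilon_1$ is arbitrarily small.

(ii) By Cramer's rule, $L$ is generated by rational vectors of polynomial bit length. Thus (9) says that every vector of that length in $L$ belongs to $\overline{\operatorname{conv}}\,T$. With (i), this gives membership in (b).

The map $y\mapsto(y^T\nabla g_i)_i$ identifies $L/N$ with the intersection of $\mathbb R^m_+$ and a subspace of codimension at most $\delta$. Each extreme ray of this cone has at most $\delta+1$ nonzero coordinates. For fixed $\delta$, generators of $L$ can therefore be listed in polynomial time. This gives membership in (a).

(iii) For hardness in (a), take forms $Q_j$ as in (A). Apply Lemma 3 to $F=x_0\sum Q_j^2$ with the constraint $z_s=0$. The cone $T=\{F=0\}$ is symmetric and contains the hyperplane $x_0=0$. Its convex hull is its linear span, which is all of $L$ exactly when the $Q_j$ have a common root with $x_0\neq0$.

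(iv) It remains to prove (c), which includes hardness in (b). Let $A\in\exists\mathbb R$ and fix an input $\omega$. The reduction of "$(\omega,\beta)\in A$" to problem (A) is computed by a Boolean circuit in $\beta$. After clearing denominators and padding, the numbers of variables, equations and coefficient digits do not depend on $\beta$.

Express the gates by quadratic equations in 0–1 variables. The coefficients of the resulting instance are linear functions of the output bits. We obtain one system $\Psi(\beta,\eta)$ of degree at most three which is solvable for $\eta$ in a cube exactly when $(\omega,\beta)\in A$.

Present $E$ by
$$\xi=\beta+e,\qquad\beta_i^2=\beta_i,\qquad|e_i|\le\tfrac12,\qquad\Psi(\beta,\eta),$$
and consider $\Sigma^+(E)$. If every $\beta$ is accepted, then $E\supseteq[0,1]^\nu$, and Q1 holds by Lemmas 2 and 5.

If some $\beta$ is rejected, that vertex of the cube is not in the compact set $E\cap[0,1]^\nu$. Being an extreme point, it is not in the closed convex hull of that set either. So (9) fails. ∎

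## 6. Validity of the second order conditions

At second order a universal quantifier over real directions is needed again, because a quadratic form can be negative near one line only.

**THEOREM 7** (Weakest second order qualification). *V2 is ∀∃ℝ-complete. For quadratic constraints it is ∀∃ℝ-hard when $\delta=2$, and ∀ℝ-hard when $\delta=1$.*

*Proof.* (i) *Membership.* Let a $C^2$ function $f$ have a local minimum on $S$ at $0$. Put $q(x)=x^T\nabla f+\frac12x^T(\nabla^2f)x$. By Taylor's theorem, the formula
$$\exists x\in S:\qquad|x|=\varepsilon_2,\qquad q(x)<-\varepsilon_1|x|^2$$
is eventually false. Apply Lemma 1, treating the coefficients of $q$ as real constants. The integer $k$ does not depend on $f$. Taking $\varepsilon_2=\varepsilon_1^{2^k}$ gives
$$q(x)+|x|^{2+2^{-k}}\ge0\quad\text{for all }x\in S\text{ near }0.\tag{10}$$

Conversely, let $q$ be a polynomial of degree at most two, with $q(0)=0$, that satisfies (10). The left side of (10) is then a $C^2$ objective with a local minimum on $S$ at $0$, and it has the same gradient and Hessian there as $q$.

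Hence V2 fails exactly when there *exist* such a polynomial $q$ and a radius for which

- the inequality (10) holds for *all* feasible $x$ within that radius, and
- *no* $(u,w)$ satisfies (1) and (2) with objective $q$.

The fractional power is expressed by $k$ successive nonnegative square roots, quantified universally. Condition (2) says that the matrix of the form on a basis of $N$ equals $R^TR$ for some $R$, so its negation is universal too. Failure of V2 is therefore in ∃∀ℝ.

(ii) *Hardness for $\delta=2$.* Use $\Sigma(E)$ with $E$ given by (8). Among the constraints (6), only the functions $U_i-x_0x_i$ have gradients with a $U$-component, and only they have Hessians that do not vanish on $N$. Thus for every solution of (1), their multipliers are $-\partial f/\partial U_i$, and the form in (2) is
$$x^T(\nabla^2_{xx}f)\,x+2\sum_i\frac{\partial f}{\partial U_i}\,x_0x_i.\tag{11}$$

Suppose (3) is true, and let $f$ have a local minimum at $0$. Since Q1 holds, (1) is solvable. Every $x$ lies in $C$, and along the curve (7) the first derivative of $f$ at $\theta=0$ is zero. The second derivative is (11), which is therefore nonnegative. So V2 holds.

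Suppose (3) is false, and choose a unit vector $e\notin C$. Since $C$ is a closed symmetric cone, there is $\rho<1$ such that
$$f=\rho|x|^2-(e^Tx)^2\tag{12}$$
is nonnegative on $S$. This objective has a minimum at $0$, but (11) is negative at $x=e$. So V2 fails.

(iii) *Hardness for $\delta=1$.* Use the system built from (4), whose last form $R_s$ involves only the variables $z$. If $F\ge0$ everywhere, the inequality is redundant, and V2 follows from Theorem 1 applied to the equations.

Otherwise use (12) for the closed symmetric cone $\{F\ge0\}$. Condition (1) forces the multipliers of the first $s-1$ equations to vanish. The remaining constraints have zero Hessian on $N$, so (2) fails. ∎

The Mangasarian–Fromovitz condition requires the $\nabla h_j$ to be independent and some $y\in L$ to have $y^T\nabla g_i>0$ for all $i$. It is checked by linear programming and implies V1. Examples of Arutyunov and Anitescu show that it does not imply V2; see [20]. The next proof conceals an obstruction of their kind at one of exponentially many vertices, much as degeneracy of a linear program is concealed in [21].

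**THEOREM 8** (Mangasarian–Fromovitz constraints). *V2 is coNP-hard for quadratic inequalities that satisfy the Mangasarian–Fromovitz condition and have $\dim N=2$.*

*Proof.* Let $a_1,\dots,a_\nu,b$ be positive integers. We construct constraints that satisfy V2 exactly when no subset of the $a_j$ has sum $b$.

For $x\in\mathbb R^2$ put $\sigma=(x_1^2-x_2^2)/2$ and $\tau=x_1x_2$, so that $\sigma^2+\tau^2=|x|^4/4$. Let $e_k(x,z)$, $k=1,\dots,2\nu+2$, be the functions
$$z_j,\qquad z_j-|x|^2\quad(j=1,\dots,\nu),\qquad a^Tz-b|x|^2-\sigma,\qquad a^Tz-b|x|^2-\tau.$$
The constraints, in the variables $(x,z,v)$, are $v_k\pm e_k\ge0$. Increasing all the $v_k$ verifies the Mangasarian–Fromovitz condition, and $N$ is the $x$-plane.

(i) Let $f$ have a local minimum at $0$. Then (1) is solvable, so $\nabla_xf=0$ and $\gamma=\nabla_vf\ge0$. Write $d=\nabla_zf$ and $q(x)=\frac12x^T(\nabla_{xx}^2f)x$. The Lagrangians satisfying (1) are $f-\gamma^Tv+\sum\lambda_ke_k$, where $\lambda$ ranges over the nonempty polytope
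$$\Lambda=\Big\{\lambda:\ |\lambda_k|\le\gamma_k,\ \ d+\sum\lambda_k\nabla_ze_k=0\Big\}.$$

Regard quadratic forms in $x$ as linear functions of $X=xx^T$. The positive semidefinite matrices $X$ of trace one form the disk $\sigma^2+\tau^2\le\frac14$, whose boundary consists of the matrices $xx^T$ with $|x|=1$. On this disk define
$$W(X)=q(X)+\max_{\lambda\in\Lambda}\sum\lambda_ke_k(X,0)=q(X)+\min_z\Big[d^Tz+\sum\gamma_k|e_k(X,z)|\Big].\tag{13}$$
The two expressions agree by linear programming duality. By the minimax theorem, (1) and (2) have a common solution if and only if $W\ge0$ on the disk. Evaluating $f$ on the feasible arcs $(\theta x,\theta^2z,\theta^2(|e_k(x,z)|)_k)$ shows that $W\ge0$ on the boundary circle.

(ii) Suppose no subset has sum $b$. The minimum in (13) is attained at a point where $\nu$ of the $e_k$, with independent $z$-gradients, vanish. Each choice of these determines $z$ as an affine function of $(\sigma,\tau)$. There are two kinds of choice.

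- All $z_j$ lie in $\{0,1\}$. Then $a^Tz-b$ is a nonzero integer. Since $|\sigma|,|\tau|\le\frac12$, no $e_k$ changes sign on the disk.
- All coordinates but one, say $z_j$, lie in $\{0,1\}$, and $a^Tz$ equals $b+\sigma$ or $b+\tau$. Then $a_jz_j$ and $a_j(z_j-1)$ are each a nonzero integer plus $\sigma$ or $\tau$, so they do not change sign. The last two functions $e_k$ equal $0$ and $\pm(\sigma-\tau)$.

On each of the half-disks $\sigma\ge\tau$ and $\sigma\le\tau$, the function $W$ is therefore a minimum of affine functions, and so is concave. A half-disk is the convex hull of its semicircle. Hence $W\ge0$ throughout, and V2 holds.

(iii) Suppose $a^T\beta=b$ with $\beta\in\{0,1\}^\nu$. Let $k(j)$ be the index of the function $z_j-\beta_j|x|^2$, and take
$$f=2\sum_ja_jv_{k(j)}+v_{2\nu+1}+v_{2\nu+2}-\tfrac14|x|^2.$$
With $r=a^Tz-b|x|^2$, every feasible point satisfies
$$f\ge2|r|+|r-\sigma|+|r-\tau|-\tfrac14|x|^2\ge|\sigma|+|\tau|-\tfrac14|x|^2\ge0.$$
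So $0$ is a minimum. At the center of the disk, the choice $z=\beta$ in (13) gives $W\le-\frac14$. Thus V2 fails. ∎

## 7. Examples

In the first system of Example 1, the first two equations define the curve $(t,t^2,t^3)$, on which the third vanishes identically. Theorem 2 gives Q2, and the Corollary gives Q1. Conditions (1) and (2) are therefore necessary for every $C^2$ objective. The constant rank conditions do not show this, since the Jacobian has rank two at the origin and rank three at $(0,0,x_3)$ for $x_3\ne0$.

In the second system, the last constraint restricts to $t^{2^{n-1}}$ on the curve defined by the others. By Theorem 2 and the Corollary, both qualifications fail. The test of Theorem 3 detects this with $O(n)$ Newton steps, although the first nonzero term has exponential order.

In Example 2, $N=\{0\}$, so Q2 holds. The cone $L$ is generated by the vectors $(1,\xi,0)$ with $0\le\xi\le1$. Put $x_2=\xi x_1$ and $x_3=\eta x_1^2$. Such a vector is tangent exactly when $\eta^2=k\xi$ for some $\eta\in[0,1]$. Hence Q1 is the sentence
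$$\forall\xi\in[0,1]\ \ \exists\eta\in[0,1]:\ \eta^2=k\xi,$$
which is true exactly when $k\le1$. For $k>1$, the objective $x_1-kx_2$ has a minimum at the origin and admits no multipliers.
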